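# Sampling Dependency Structures Without Replacement in Subquadratic Time per Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph-based dependency parser defines a distribution over the directed spanning trees of a weighted graph on $N$ words, usually restricted to trees with one root edge. Zmigrod et al. (2021b) draw $K$ such trees without replacement in $\mathcal{O}(KN^3+K^2N)$ time, and Stanojević (2022) lowers this to $\mathcal{O}(KN^3)$. We give an exact algorithm that takes $\mathcal{O}(N^{2.49}+KN^{1.86})$ expected time for arbitrary non-negative weights. For large $K$, a new tree thus costs less than reading a dense graph. A simpler version, which needs no fast matrix multiplication, takes $\mathcal{O}(N^3+KN^2)$ expected time. The main step is a way to sample a tree conditioned to differ from a given tree, with constant overhead however rare that event is. We also show that, after cubic preprocessing, independent samples cost $\mathcal{O}(N\log N)$ expected time each.

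## 1 Introduction

Directed spanning trees are the standard representation of non-projective dependency syntax, and edge-factored parsers place a probability distribution on them. Most annotation schemes also require the root to have a single child. A trained parser tends to concentrate its mass on a few trees, so independent samples repeat themselves. Sampling without replacement (SWOR) avoids this waste.

Existing samplers follow two approaches. The first is the random walk of Wilson (1996), whose running time depends on the weights. Stanojević (2022) adapts it to the root constraint, and Dobre (2024) combines that sampler with a trie to obtain distinct trees. The second approach uses the matrix–tree theorem. Zmigrod et al. (2021b) extend the ancestral sampler of Colbourn et al. (1996) to SWOR, in $\mathcal{O}(KN^3+K^2N)$ time. Using the schemes of Shi et al. (2020) and Kool et al. (2019), Stanojević (2022) obtains $\mathcal{O}(KN^3)$. This is the best bound we know to have been stated for arbitrary weights. Colbourn et al. (1996) also unrank trees at the cost of a matrix multiplication, but a SWOR algorithm built on that would pay at least $N^2$ per tree.

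A faster independent sampler does not solve the problem by itself. The trees already drawn may hold all but an arbitrarily small share of the mass, and then rejecting duplicates takes arbitrarily long.

In this paper, we sample $K$ trees without replacement in $\mathcal{O}(N^{2.49}+KN^{1.86})$ expected time (Theorem 4). We first build a sampler that reverses Gaussian elimination (§3). We then show how to exclude one dominant tree using a constant expected number of calls to it (§4). Combining the two gives $\mathcal{O}(N^2)$ time per tree, and batching the linear algebra gives the subquadratic bound (§5).

Several ingredients are borrowed. Durfee et al. (2017) map random trees of a Schur complement back to an undirected graph, and §3 is a directed counterpart of their step. Near-linear time per sample after preprocessing was known for approximate sampling in undirected graphs (Anari et al., 2022). The rejection scheme in §4 follows the pattern of Karp et al. (1989). Splitting the set of trees by including or excluding an edge comes from $K$-best decoding (Lawler, 1972; Camerini et al., 1980; Zmigrod et al., 2021a). Postponing low-rank updates is standard in dynamic linear algebra (Sankowski, 2004).

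## 2 Distributions over Trees

A **graph** has non-root nodes $[N]=\{1,\dots,N\}$, a root $\rho=N+1$, and edge weights $w_{y\to x}\ge 0$. There are no self-loops and no edges into $\rho$. Each non-root node selects one incoming edge, so we write $y\to x$ as a **pointer** $(x,y)$ from its **source** $x$ to its **target** $y$, and put $w(x,y)=w_{y\to x}$. Pointers of weight zero are absent.

For $S\subseteq[N]$, an **$S$-forest** $f$ chooses one pointer $(x,f(x))$ for each $x\in S$ without forming a cycle. Its weight $w(f)$ is the product of its pointer weights. Let $\mathrm Z_S$ be the total weight of the $S$-forests, with $\mathrm Z_\varnothing=1$, and let $f|_I$ denote restriction to the sources in $I$. A **spanning tree** is an $[N]$-forest. A **dependency tree** is a spanning tree with exactly one pointer to $\rho$, and $\mathcal D$ is the set of these.

Until §5, "tree" means spanning tree unless we say otherwise. We assume $\mathrm Z=\mathrm Z_{[N]}>0$, so every $\mathrm Z_S$ is positive. A random tree has distribution $p(t)=w(t)/\mathrm Z$.

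The **Laplacian** $\mathbf L\in\mathbb R^{N\times N}$ has $\mathrm L_{xx}=\sum_y w(x,y)$, the sum including $y=\rho$, and $\mathrm L_{xy}=-w(x,y)$ for $x\ne y$. The matrix–tree theorem (MTT; Tutte, 1984), applied after merging the nodes outside $S$ into the root, gives $\mathrm Z_S=\det\mathbf L_{SS}$. Let $\mathbf B=\mathbf L^{-1}$, padded with a zero row and column for $\rho$. Differentiating $\log\mathrm Z$ gives the marginal probability of a pointer:

$$p(x,y)=w(x,y)\,(\mathrm B_{xx}-\mathrm B_{yx}).\tag{1}$$

We need two standard inequalities.

**Lemma 1.** *For disjoint $S,S'\subseteq[N]$ and distinct $z,z'\in S$,*

$$\mathrm Z_{S\cup S'}\le \mathrm Z_S\,\mathrm Z_{S'},\qquad \mathrm Z_{S\smallsetminus\{z,z'\}}\,\mathrm Z_S\le \mathrm Z_{S\smallsetminus z}\,\mathrm Z_{S\smallsetminus z'}.$$

*Proof.* An $(S\cup S')$-forest restricts to an $S$-forest and an $S'$-forest, which gives the first inequality. The matrix $\mathbf L_{SS}$ is a nonsingular M-matrix, so its inverse $\mathbf X$ is non-negative. Jacobi's identity gives $\mathrm X_{zz}=\mathrm Z_{S\smallsetminus z}/\mathrm Z_S$ and

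$$\mathrm Z_{S\smallsetminus\{z,z'\}}/\mathrm Z_S=\mathrm X_{zz}\mathrm X_{z'z'}-\mathrm X_{zz'}\mathrm X_{z'z}\le \mathrm X_{zz}\mathrm X_{z'z'}.\qquad\square$$

An **edit** at a node $u$ multiplies all weights $w(u,\cdot)$ by some $\alpha\in\{0,1\}$ and then adds a number $\beta$ to one weight $w(u,v)$. Adding a pointer, deleting a pointer, and making a pointer the only choice at its source are all edits. Our edits always keep the weights non-negative and $\mathrm Z$ positive.

As in earlier work, we count exact operations on real numbers, and a uniform random number costs one operation. We let $\omega\in(2,3]$ be any exponent for which $N\times N$ matrices can be multiplied in $\mathcal O(N^\omega)$ time. Inverses, determinants and triangular factorizations have the same cost (Bunch and Hopcroft, 1974).

## 3 Elimination Sampling

This section describes a sampler that eliminates the nodes of a graph $H$ one by one, and then grows a tree by restoring them in reverse order.

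Let $H_1=H$. Given the graph $H_j$ on the nodes $j,\dots,N,\rho$, with weights $w_j$, put $d_j=\sum_{y>j}w_j(j,y)$ and $q_j(y)=w_j(j,y)/d_j$. Define $H_{j+1}$ on the nodes above $j$ by

$$w_{j+1}(x,y)=w_j(x,y)+w_j(x,j)\,q_j(y)\qquad(x\ne y).\tag{2}$$

The Laplacian of $H_{j+1}$ is the Schur complement of the entry $d_j$ in the Laplacian of $H_j$. Hence $\mathrm Z(H_j)=d_j\,\mathrm Z(H_{j+1})$, and all these numbers are positive. Elimination yields the **factorization** $\mathbf L=\mathbf T\mathbf U$. Here $\mathbf T$ is lower triangular with $\mathrm T_{jj}=d_j$ and $\mathrm T_{xj}=-w_j(x,j)$, and $\mathbf U$ is unit upper triangular with $\mathrm U_{jy}=-q_j(y)$.

The sampler is shown in Fig. 1. Step $j$ turns a tree $s$ of $H_{j+1}$ into a tree $t$ of $H_j$. It **marks** a pointer with the probability that the pointer came from the second term of (2).

```
def lift(H):
 1. t ← the empty tree
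 2. for j = N, ..., 1:
 3.     s ← t
 4.     mark each (x, s(x)) independently with probability
            1 − w_j(x, s(x)) / w_{j+1}(x, s(x))
 5.     M ← the sources of the marked pointers
 6.     R ← the nodes that reach ρ along unmarked pointers
 7.     if M is empty: draw t(j) from q_j
 8.     else: t(j) ← s(x) for the least x in M with s(x) in R
 9.     t(x) ← j for every x in M
10. return t
```
*Figure 1: Sampling by reversing elimination. Line 8 is well defined because a node of $M$ of least depth in $s$ has its target in $R$.*

**Lemma 2.** *If $s$ is a random tree of $H_{j+1}$, then step $j$ produces a random tree of $H_j$.*

*Proof.* Fix $M$ and the set $f$ of unmarked pointers. Then $f$ divides the nodes above $j$ into the component $R$ of $\rho$ and one component $C_x$ for each $x\in M$. The probability of $M$, $f$ and given targets $(s(x))_{x\in M}$ is

$$\frac{w_j(f)}{\mathrm Z(H_{j+1})}\prod_{x\in M}w_j(x,j)\,q_j(s(x))\tag{3}$$

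if $s$ is a tree, and zero otherwise.

Whether $s$ is a tree depends only on which components contain the targets. So does the choice of $x$ in line 8. Given those components, (3) shows that the targets are independent, each distributed as $q_j$ restricted to its component. Thus, given $M$ and $f$, the node $t(j)$ has distribution $q_j(\cdot)/q_j(R)$ on $R$. This also holds for empty $M$, when $q_j(R)=1$.

To sum (3) over the targets, contract each component and apply the MTT. With $c_x=q_j(C_x)$, the sum of $\prod_{x\in M}q_j(s(x))$ over all choices that form a tree is

$$\det(\mathbf I-\mathbf 1\mathbf c^\top)=1-\sum_{x\in M}c_x=q_j(R).$$

The trees $t$ of $H_j$ correspond bijectively to the triples $(M,f,t(j))$ with $t(j)\in R$. The probability of $t$ is therefore

$$\frac{w_j(f)\,q_j(t(j))}{\mathrm Z(H_{j+1})}\prod_{x\in M}w_j(x,j)=\frac{w_j(t)}{d_j\,\mathrm Z(H_{j+1})}=\frac{w_j(t)}{\mathrm Z(H_j)}.\qquad\square$$

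We do not have to test every pointer at every step. When a pointer $(x,y)$ is created at step $i$, give it a fresh **threshold** $\theta$, uniform on $(0,w_i(x,y)]$. Mark it at the first later step $j$ with $\theta>w_j(x,y)$, if there is one. If the pointer survives until step $j$, its threshold is uniform on $(0,w_{j+1}(x,y)]$. This rule therefore has the probabilities of line 4.

**Theorem 1.** *For any graph, `lift` samples a spanning tree $t$ with probability $p(t)$. Given the factorization, it runs in $\mathcal O(N^2)$ time. Furthermore, after $\mathcal O(N^3)$ preprocessing, independent spanning trees or dependency trees can be sampled in $\mathcal O(N\log N)$ expected time each.*

*Proof.* Correctness follows from Lemma 2 by induction. For the first bound, store the current weight of each pointer and update it by running (2) backwards. Each step then takes $\mathcal O(N)$ time.

For the second bound, we choose the elimination order. In $H_j$, the expected numbers of children of the non-root nodes average at most one. We eliminate a node for which this number is smallest, and call it $j$. The inverse Laplacian of $H_j$ is the submatrix of $\mathbf B$ on the remaining nodes, so (1) finds this node in $\mathcal O(N^2)$ time. We store every $w_j$ and the prefix sums of every $q_j$.

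The number of marks at step $j$ is the number of children of $j$ in a random tree of $H_j$. A run therefore creates at most $2N$ pointers in expectation. Since $w_j(x,y)$ is monotone in $j$, binary search finds the step at which a new pointer will be marked. Line 7 is also a binary search. Keep the current pointers in a dynamic forest, which supports link, cut and find-root in $\mathcal O(\log N)$ amortized time (Sleator and Tarjan, 1983). After cutting the marked pointers, we test membership in $R$ with find-root. Each pointer thus costs $\mathcal O(\log N)$ time.

For dependency trees, let $\mathrm Z_{\mathcal D}>0$ be their total weight, which is a determinant (Koo et al., 2007). Multiply all weights $w(x,\rho)$ by $\lambda=\mathrm Z_{\mathcal D}/\mathrm Z\le1$. The dependency trees keep their relative weights and now have total weight $\lambda\mathrm Z_{\mathcal D}$. The other trees have total weight at most $\lambda^2\mathrm Z=\lambda\mathrm Z_{\mathcal D}$. Rejection sampling needs at most two attempts in expectation. $\square$

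The factorization is cheap to maintain by the method of Bennett (1965).

**Lemma 3.** *After an edit, the factorization, $\mathbf B$ and $\mathrm Z$ can be updated in $\mathcal O(N^2)$ time.*

*Proof.* An edit adds a rank-one matrix $\mathbf u\mathbf v^\top$ to $\mathbf L$, so the Sherman–Morrison formula updates $\mathbf B$. Write

$$\mathbf L=\begin{pmatrix}d&\mathbf b^\top\\ \mathbf c&\mathbf C\end{pmatrix},\qquad \mathbf u=(u_1,\bar{\mathbf u}),\qquad \mathbf v=(v_1,\bar{\mathbf v}).$$

The new pivot is $d'=d+u_1v_1>0$. Expanding shows that the new Schur complement is the old one plus

$$\frac d{d'}\Big(\bar{\mathbf u}-\frac{u_1}{d}\mathbf c\Big)\Big(\bar{\mathbf v}-\frac{v_1}{d}\mathbf b\Big)^{\!\top}.$$

So in $\mathcal O(N)$ time we update one column of $\mathbf T$ and one row of $\mathbf U$, and are left with a smaller rank-one update. Finally, $\mathrm Z$ is the product of the pivots. $\square$

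## 4 Excluding a Tree

We now sample from $p(\cdot\mid t\ne t^*)$, where $t^*$ is a given tree of $H$ with

$$p(t^*)=1-\varepsilon,\qquad 0<\varepsilon\le\tfrac14.$$

A natural approach is to force a pointer outside $t^*$, chosen in proportion to its marginal. This counts each tree once for every pointer on which it differs from $t^*$, which can be $N$ times. We use a different proposal, whose total overcount is constant.

Ancestors and depths refer to $t^*$ unless stated otherwise. Let $V_a$ consist of $a$ and its descendants, and let $I_a=V_a\smallsetminus a$. Suppose $S\subseteq[N]$ contains all descendants of its members. Then every $S$-forest extends to a tree by following $t^*$ outside $S$, so

$$w(t^*|_S)/\mathrm Z_S\ge1-\varepsilon.\tag{4}$$

A pointer $e=(z,y)$ is **crossing** if $y\notin V_z$ and $y\ne t^*(z)$. Its **apex** $a(e)$ is the lowest common ancestor of $z$ and $y$, which is a proper ancestor of $z$.

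Every tree $t\ne t^*$ contains a crossing pointer. Indeed, take a node $z$ with $t(z)\ne t^*(z)$ whose depth in $t$ is least. The path in $t$ from $t(z)$ to $\rho$ avoids $z$ and agrees with $t^*$, so $t(z)\notin V_z$. The **key** of $t$ is its crossing pointer with the shallowest apex, with ties broken by a fixed order.

For $a\ne\rho$, let $H^a$ be $H$ with all pointers from $a$ replaced by one pointer $(a,\rho)$ of weight one. Its trees correspond to the $([N]\smallsetminus a)$-forests of $H$. Let $H^\rho=H$. For a crossing pointer $e$, define

$$g(e)=\Pr\big[\text{a random tree of }H^{a(e)}\text{ contains }e\big],\qquad \Lambda=\sum_{e\text{ crossing}}g(e).$$

Each $g(e)$ depends on only a few entries of $\mathbf B$. It is given by (1) if the apex is $\rho$. For any other apex $a$, it is given by (1) with $\mathbf B$ replaced by

$$\mathrm B^a_{xy}=\mathrm B_{xy}-\mathrm B_{xa}\mathrm B_{ay}/\mathrm B_{aa},\tag{5}$$

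which is the padded inverse of $\mathbf L$ with row and column $a$ removed.

**Lemma 4.** *Every crossing pointer $e$ satisfies $(1-\varepsilon)g(e)\le p(e)$. Moreover, $\Lambda\le2\varepsilon$.*

*Proof.* Let $e=(z,y)$ have apex $a$. Let $c$ be the child of $a$ with $z\in V_c$, and put $S=V_c$ and $S'=[N]\smallsetminus(S\cup\{a\})$. Note that $y\notin S$. Let $A_e$ be the set of trees that contain $e$ and agree with $t^*$ outside $S$. Its total weight is $w(e)\,\mathrm Z_{S\smallsetminus z}\,w(t^*|_{[N]\smallsetminus S})$.

The forest $t^*|_S$ leads every node of $S$ to $a$, so it can be combined with any $S'$-forest. Hence $\mathrm Z_{S\cup S'}\ge w(t^*|_S)\,\mathrm Z_{S'}$. Together with Lemma 1, this gives

$$g(e)\le\frac{w(e)\,\mathrm Z_{(S\smallsetminus z)\cup S'}}{\mathrm Z_{S\cup S'}}\le\frac{w(e)\,\mathrm Z_{S\smallsetminus z}}{w(t^*|_S)}=\frac{p(A_e)}{1-\varepsilon}.\tag{6}$$

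The first claim follows because $p(A_e)\le p(e)$.

Call a pointer an *escape* if it is not in $t^*$, its source is in $S$, and its target is outside $S$. In particular, $e$ is an escape. Draw an $S$-forest in proportion to its weight. Let $Y$ be its number of escapes, and let $\mu=\mathbb E Y$.

An escape $e'$ with source $z'$ occurs with probability $w(e')\mathrm Z_{S\smallsetminus z'}/\mathrm Z_S$. Two escapes $e',e''$ with distinct sources $z',z''$ occur together with probability $w(e')w(e'')\mathrm Z_{S\smallsetminus\{z',z''\}}/\mathrm Z_S$. By Lemma 1, this is at most the product of their probabilities. Escapes with the same source never occur together. Thus $\mathbb E Y^2\le\mu+\mu^2$, and the Cauchy–Schwarz inequality and (4) give

$$\frac{\mu}{1+\mu}\le\Pr[Y\ge1]\le\varepsilon.$$

Hence $\mu\le1/3$. By the same pairwise bound, given that $e$ occurs, the expected number of other escapes is at most $1/3$.

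It follows that the trees in which $e$ is the only escape make up at least two thirds of the weight of $A_e$. In such a tree, every other crossing pointer has both ends in $S$, so its apex is deeper than $a$. The key of the tree is therefore $e$, and

$$p(A_e)\le\tfrac32\Pr[t\text{ has key }e].$$

Summing (6) over $e$ gives $\Lambda\le\frac32\,\varepsilon/(1-\varepsilon)\le2\varepsilon$. $\square$

Call an $I_a$-forest **closed** if all its targets lie in $V_a$. A closed forest leads every node of $I_a$ to $a$. Replacing one closed forest by another inside a tree therefore yields a tree. Let $\pi_a$ be the probability that a random tree of $H^a$ agrees with $t^*$ on $I_a$.

**Lemma 5.** *(a) If the key of $t$ has apex $a$, then $t|_{I_a}$ is closed.*

*(b) A random tree of $H^a$ restricts to a given closed forest $\sigma$ with probability $\pi_a\,w(\sigma)/w(t^*|_{I_a})$.*

*(c) A coin of bias $1/(2\pi_a)$ can be simulated with $\mathcal O(1)$ expected samples from $H^a$.*

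*Proof.* (a) A pointer from $I_a$ to a node outside $V_a$ would be crossing, and its apex would be a proper ancestor of $a$.

(b) The completions of $\sigma$ are exactly the $([N]\smallsetminus V_a)$-forests. The probability is thus $w(\sigma)\,\mathrm Z_{[N]\smallsetminus V_a}/\mathrm Z_{[N]\smallsetminus a}$, and $t^*|_{I_a}$ is itself closed.

(c) The last formula, Lemma 1 and (4) give $\pi_a\ge w(t^*|_{I_a})/\mathrm Z_{I_a}\ge3/4$. Each sample from $H^a$ provides a coin of bias $1-\pi_a\le1/4$. Huber (2016, Theorem 1) turns coins of unknown bias $b\le(1-\delta)/C$ into a coin of bias $Cb$, using at most $9.5C/\delta$ flips in expectation. With $C=2$ and $\delta=1/2$, we obtain coins of bias $2(1-\pi_a)$.

We finish with the power series device of Nacu and Peres (2005). Draw $k\ge0$ with probability $2^{-k-1}$, and report heads if $k$ of the new coins all show heads. This happens with probability $\frac12\sum_{k\ge0}(1-\pi_a)^k=1/(2\pi_a)$. $\square$

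```
def exclude(H, t*):
 1. repeat:
 2.     draw a crossing pointer e with probability g(e)/Λ;  a ← a(e)
 3.     t′ ← a random tree of H^a, conditioned to contain e
 4.     t″ ← a random tree of H
 5.     if t′ is closed on I_a and t″ agrees with t* on I_a:
 6.         t ← t′ on I_a, and t″ elsewhere
 7.         if t has key e and a coin of bias 1/(2π_a) shows heads:
 8.             return t
```
*Figure 2: Sampling a tree other than $t^*$.*

**Theorem 2.** *For any tree $t^*$ with $3/4\le p(t^*)<1$, `exclude` samples each tree $t\ne t^*$ with probability $p(t)/\varepsilon$. Furthermore, it makes $\mathcal O(1)$ expected draws in line 2 and takes $\mathcal O(1)$ expected samples from graphs within two edits of $H$. Its other work takes $\mathcal O(N\log N)$ expected time.*

*Proof.* Fix $t\ne t^*$ with key $e$ and apex $a$, and put $I=I_a$. An iteration can return $t$ only if it draws $e$. By Lemma 5(a), $t|_I$ is closed. It also contains $e$, and replacing it by $t^*|_I$ gives a tree of $H$. By Lemma 5(b), an iteration returns $t$ with probability

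$$\frac{g(e)}{\Lambda}\cdot\frac{\pi_a\,w(t|_I)}{g(e)\,w(t^*|_I)}\cdot\frac{w(t^*|_I)\,w(t|_{[N]\smallsetminus I})}{\mathrm Z}\cdot\frac1{2\pi_a}=\frac{p(t)}{2\Lambda}.\tag{7}$$

This proves correctness. An iteration succeeds with probability $\varepsilon/(2\Lambda)$, which is at least $1/4$ by Lemma 4. The graph in line 3 needs one edit at $a$ and one at the source of $e$. Line 7 uses Lemma 5(c) and $\mathcal O(N)$ lowest common ancestor queries, each taking $\mathcal O(\log N)$ time. $\square$

## 5 Sampling Without Replacement

We can now sample dependency trees of a graph $G$ without replacement. We maintain a collection of **cells**. Each cell is a subgraph of $G$, and the spanning trees of the cells partition $\mathcal D$. Each cell **holds** at most one earlier sample. Its **mass** is its value of $\mathrm Z$, minus the weight of the tree it holds, if any.

The initial cells enforce the root constraint. For $j\in[N]$, let $G_j$ be $G$ without the pointers to $\rho$ other than $(j,\rho)$. Its spanning trees are the dependency trees in which $j$ is the child of the root. All the values $\mathrm Z(G_j)$ come from the partition function and root marginals of Koo et al. (2007), in $\mathcal O(N^\omega)$ time. We discard the cells with $\mathrm Z(G_j)=0$ and fix a remaining cell $G_{j_0}$.

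Any other initial cell is two edits from $G_{j_0}$: add $(j,\rho)$, then delete $(j_0,\rho)$. We construct it only when it is first selected. To sample unconstrained spanning trees, we would start from the single cell $G$ instead.

```
def swor(G, K):
 1. cells ← the graphs G_j with Z(G_j) > 0
 2. repeat K times:
 3.     select a cell H in proportion to its mass
 4.     if H holds no tree:
 5.         t ← a random tree of H;  let H hold t
 6.     else, with t* the tree that H holds:
 7.         if w(t*) < (3/4) Z(H): sample trees t of H until t ≠ t*
 8.         else: t ← exclude(H, t*)
 9.         choose x with t(x) ≠ t*(x), and replace H by two cells:
                H with (x, t*(x)) as the only pointer from x, holding t*
                H with (x, t*(x)) deleted, holding t
10.     output t
```
*Figure 3: Sampling dependency trees without replacement.*

**Theorem 3.** *For any graph $G$ and $1\le K\le|\mathcal D|$, `swor` samples $K$ dependency trees. If $D$ is the set of earlier samples, the next sample is $t\in\mathcal D\smallsetminus D$ with probability*

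$$\frac{w(t)}{\sum_{t'\in\mathcal D\smallsetminus D}w(t')}.\tag{8}$$

*Furthermore, `swor` runs in $\mathcal O(N^\omega+KN^2)$ expected time.*

*Proof.* Line 9 divides the trees of $H$ between two cells and separates $t$ from $t^*$. By induction, the cells partition $\mathcal D$, and each earlier sample is held by the cell that contains it. The masses therefore sum to the denominator of (8). Lines 5, 7 and 8 draw a new tree of $H$ with probability equal to its weight divided by the mass of $H$. For line 8, this is Theorem 2. Multiplying by the probability in line 3 gives (8).

We compute the factorization and inverse for $G_{j_0}$ in $\mathcal O(N^\omega)$ time, and store them for every cell we construct. An iteration involves $\mathcal O(1)$ expected edits and samples, each costing $\mathcal O(N^2)$ by Lemma 3 and Theorem 1. A table of lowest common ancestors and (5) give all values $g(e)$ in $\mathcal O(N^2)$ time. A balanced search tree of masses implements line 3 in $\mathcal O(\log(N+K))$ time. This is $\mathcal O(N\log N)$, since $K\le(N+1)^N$. $\square$

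### 5.1 Sharing Work Between Cells

An iteration of `swor` uses the linear algebra of a cell for three tasks: computing $\mathrm Z$, sampling a tree, and drawing a crossing pointer. We now carry out all three without writing down the matrices of each cell.

Set $r=\lceil N^{5/8}\rceil$. Le Gall and Urrutia (2018, Table 3) allow us to take $\omega=2.373$. They also bound the exponent of multiplying an $N\times N^k$ matrix by an $N^k\times N$ matrix by $2.093981$ for $k=0.6$ and by $2.123097$ for $k=0.65$. This exponent is convex in $k$ and does not change when the three dimensions are permuted (Lotti and Romani, 1983). Products with dimensions $\mathcal O(N)$, $\mathcal O(N)$ and $r$, in any order, thus take $\mathcal O(N^{2.109})$ time.

We number the non-root nodes uniformly at random, once, and always eliminate in this order. Ties in §4 and the choice in line 9 of `swor` are resolved using the original labels. The **checkpoints** are the indices $1,r+1,2r+1,\dots$ up to $N$, together with $N+1$. They divide $[N]$ into $\mathcal O(N/r)$ **blocks** of size at most $r$.

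Let $\bar{\mathbf L}$ be the Laplacian extended by a column with entries $-w(x,\rho)$ and a zero row for $\rho$. Let $\bar{\mathbf L}^{<j}$ be the same matrix for the subgraph of pointers whose targets are below $j$. Let $\mathbf A_j$ take its rows below $j$ from $\bar{\mathbf L}$ and its other rows from the identity. Then $\det\mathbf A_j=\mathrm Z_{[j-1]}>0$, and block multiplication shows the following.

- On the rows and columns $j,\dots,N+1$, the matrix $\bar{\mathbf L}\mathbf A_j^{-1}$ is the extended Laplacian of $H_j$.
- The leading $N\times N$ part of $\mathbf A_{N+1}^{-1}$ is $\mathbf L^{-1}$.
- By (1), the $z$th diagonal entry of $\bar{\mathbf L}^{<j}\mathbf A_{N+1}^{-1}$ is $\sum_{y<j}p(z,y)$.

All these matrices are parts of inverses of the form

$$\mathbf M^{-1}=\begin{pmatrix}\mathbf A&\mathbf 0\\-\mathbf C&\mathbf I\end{pmatrix}^{-1}=\begin{pmatrix}\mathbf A^{-1}&\mathbf 0\\ \mathbf C\mathbf A^{-1}&\mathbf I\end{pmatrix}.$$

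The **tables** of a graph are these inverses for $(\mathbf A,\mathbf C)=(\mathbf A_j,\bar{\mathbf L})$ and $(\mathbf A_{N+1},\bar{\mathbf L}^{<j})$, where $j$ ranges over the checkpoints. A **base** is a graph for which we store the weights, $\mathrm Z$, all tables, and the prefix sums of every table row.

**Lemma 6.** *A base can be built in $\mathcal O(N^{3.109}/r)$ time. Suppose $H$ is obtained from a base by a given list of $\mathcal O(r)$ edits. Then $\mathrm Z(H)$, or any $r\times r$ submatrix of a table of $H$ or of its row prefix sums, can be computed in $\mathcal O(r^\omega)$ time.*

*Proof.* We have $\mathbf A_1=\mathbf I$, and $\mathbf A_j$ changes in at most $r$ rows between consecutive checkpoints. The Woodbury identity gives each table of the first family from the previous one in $\mathcal O(N^{2.109})$ time. Between consecutive checkpoints, $\bar{\mathbf L}^{<j}$ changes only on the diagonal and in $r$ columns. The same bound therefore holds for the second family.

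Now fix a table. Let $\mathbf M_0$ and $\mathbf X_0=\mathbf M_0^{-1}$ belong to the base, and let $\mathbf M$ belong to $H$. An edit replaces a row of $\bar{\mathbf L}$ or $\bar{\mathbf L}^{<j}$ by a multiple of itself plus a combination of at most two unit vectors. Let the columns of $\mathbf E$ be the $\mathcal O(r)$ unit vectors for the nodes named in the edits, taken in both halves of $\mathbf M$. Then

$$\mathbf M=\mathbf M_0+\mathbf E\,(\boldsymbol\Gamma_1\mathbf E^\top\mathbf M_0+\boldsymbol\Gamma_2\mathbf E^\top),$$

where $\boldsymbol\Gamma_1$ and $\boldsymbol\Gamma_2$ have dimension $\mathcal O(r)$ and are read off the edit list in $\mathcal O(r^2)$ time. Put $\mathbf F=\boldsymbol\Gamma_1\mathbf E^\top+\boldsymbol\Gamma_2\mathbf E^\top\mathbf X_0$. Then $\mathbf M=(\mathbf I+\mathbf E\mathbf F)\mathbf M_0$, so

$$\det\mathbf M=\det\mathbf M_0\,\det(\mathbf I+\mathbf F\mathbf E),\qquad \mathbf M^{-1}=\mathbf X_0-\mathbf X_0\mathbf E\,(\mathbf I+\mathbf F\mathbf E)^{-1}\mathbf F.$$

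Restricted to $r$ rows and $r$ columns, these formulas use $\mathcal O(r^2)$ stored entries and a constant number of operations on matrices of dimension $\mathcal O(r)$. For prefix sums, multiply the second formula on the right by the upper triangular matrix of ones. Taking $\mathbf A=\mathbf A_{N+1}$ in the first formula gives $\mathrm Z(H)$. $\square$

Any $r$ entries lie in one $r\times r$ submatrix. Hence a batch of $k$ entries from one table costs

$$\mathcal O(r^\omega+k\,r^{\omega-1}).\tag{9}$$

The next two lemmas arrange our queries into such batches. In both, $H$ is within $\mathcal O(r)$ edits of a base.

**Lemma 7.** *A run of `lift` on $H$ that creates $m$ pointers can be carried out in $\mathcal O(m\,r^{\omega-1}\log N)$ time. For fixed $H$, the expectation of $m$ over the numbering and the run is at most $2N$.*

*Proof.* Given the set of nodes numbered below $j$, the graph $H_j$ is determined up to labels, and $j$ is a uniformly random non-root node of it. Its expected number of children is at most one. Thus $\mathbb E\,m\le2N$. Note also that $m\ge N$.

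We use thresholds and a dynamic forest as in §3. For checkpoints $\ell<h$, a recursive call on $[\ell,h)$ performs steps $h-1,\dots,\ell$. It receives the current pointers $e$ with $\theta>w_\ell(e)$, which are exactly those that these steps will mark. It returns the pointers it created that are still present. The first call is on $[1,N+1)$ with an empty list.

*Case 1: the interval contains several blocks.* Let $i$ be its middle checkpoint. Evaluate $w_i$ on the received pointers, and recurse on $[i,h)$ with those that have $\theta>w_i(e)$. Next, evaluate $w_\ell$ on the pointers returned. Recurse on $[\ell,i)$ with those that have $\theta>w_\ell(e)$, together with the received pointers not yet used.

There are $\mathcal O(N/r)$ calls, each with two batches. A pointer is handled only in intervals that contain the step creating it or the step marking it, and there are $\mathcal O(\log N)$ of these. By (9), the total cost of this case is $\mathcal O((N+m\log N)\,r^{\omega-1})$.

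*Case 2: the interval is one block $J$.* Suppose the call receives $k$ pointers. Let $\mathbf S$ be the extended Laplacian of $H_\ell$. Fetch $\mathbf S_{JJ}$, factor it as $\mathbf T_J\mathbf U_J$, and invert the factors, in $\mathcal O(r^\omega)$ time. For $j\in J$ and $x,y>j$,

$$(\mathbf S_{\cdot J}\mathbf U_J^{-1})_{xj}=-w_j(x,j),\qquad(\mathbf T_J^{-1}\mathbf S_{J\cdot})_{jy}=-q_j(y).\tag{10}$$

By Lemma 6, any $r$ rows of the first matrix cost $\mathcal O(r^\omega)$. So do any $r$ columns of the second matrix or of its row prefix sums. Running $|J|$ binary searches in lockstep, we draw independent nodes $y_j\sim q_j$ for all $j\in J$ in $\mathcal O(r^\omega\log N)$ time. Step $j$ uses $y_j$ if it marks nothing.

Consider any pointer created or marked in this block. Its source is in $J$ or is the source of a received pointer. Its target is in $J$, is some $y_j$, or is the target of a received pointer. We compute these $\mathcal O(r+k)$ rows and columns of (10), and $w_\ell$ on the received pointers, in $\mathcal O(r^\omega+k\,r^{\omega-1})$ time.

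A pointer created in the block has one end in $J$, so its weight $w_\ell$ is among the fetched entries of $\mathbf S$. For each received or created pointer, (2) now gives all its weights within the block in $\mathcal O(r)$ time. These determine its threshold range and the step, if any, at which the block marks it. We can then execute the steps on the dynamic forest.

Each pointer is received by at most one block, so summing over blocks proves the bound. $\square$

**Lemma 8.** *Line 2 of `exclude` can be carried out on $H$ in $\mathcal O(N r^{\omega-1}\log N)$ expected time.*

*Proof.* Consider the following experiment.

1. Choose $z\in[N]$ uniformly.
2. Choose $y\ne t^*(z)$ with probability $p(z,y)/\varepsilon$, and fail with the remaining probability.
3. If $e=(z,y)$ is crossing, keep it with probability $(1-\varepsilon)g(e)/p(e)$.

The second step is valid because $\sum_{y\ne t^*(z)}p(z,y)\le\varepsilon$. The third is valid by Lemma 4. The experiment keeps $e$ with probability $(1-\varepsilon)g(e)/(N\varepsilon)$, so a kept pointer has the required distribution. Summing (7) over $t$ shows that $\Lambda\ge\varepsilon/2$. The experiment therefore succeeds with probability at least $3/(8N)$. We run independent experiments in groups of $N$ and take the first success. The expected number of groups is constant.

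To run a group, first compute all values $\mathrm B_{zz}$ and $p(z,t^*(z))$ from $\mathcal O(N)$ entries of $\mathbf B$. The second family of tables gives the prefix sums of $p(z,\cdot)$ at checkpoints, from which we remove the term for $t^*(z)$. Binary search then locates the block containing $y$, where $\rho$ and failure are treated as two further outcomes. We run the $N$ searches in lockstep. Each round asks for $N$ entries spread over $\mathcal O(N/r)$ tables, and costs $\mathcal O(Nr^{\omega-1})$ by (9).

Next, sort the experiments by block. For up to $r$ experiments in one block, a single $r\times r$ submatrix of $\mathbf B$ gives the marginals needed to choose $y$ within the block. The weights in (1) come from the base and the edit list, in $\mathcal O(r)$ time per experiment. Finally, we find the apexes and compute the values $g(e)$ from $\mathcal O(N)$ more entries of $\mathbf B$, using (5). These stages cost $\mathcal O(Nr^{\omega-1})$. $\square$

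**Theorem 4.** *For any graph $G$ and $1\le K\le|\mathcal D|$, `swor` can be implemented so that it samples $K$ dependency trees without replacement, with the exact probabilities (8), in*

$$\mathcal O(N^{2.49}+KN^{1.86})$$

*expected time. The same holds for unconstrained spanning trees.*

*Proof.* Lemmas 7 and 8 do not change any output distribution, so correctness follows from Theorem 3.

The cells we construct, together with the intermediate graphs leading to the initial cells, form a *history tree* rooted at $G_{j_0}$. It has $\mathcal O(K)$ vertices, and each is one edit from its parent. We make the root a base. Whenever a new vertex is at distance $2r$ from its nearest base ancestor, we build a base at its ancestor at distance $r$. Every cell is then within $2r$ edits of a base. Every graph used by `exclude` is within $2r+2$ edits of one.

Charge each new base to the $r$ vertices below it on the path to the new vertex. Just before the base is built, these vertices are more than $r$ edits below their nearest base ancestor. From then on, they are at most $r$ edits below it. No vertex is charged twice, so there are $\mathcal O(1+K/r)$ bases. By Lemma 6, their total cost is

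$$\mathcal O\!\left(\frac{N^{3.109}}{r}+K\,\frac{N^{3.109}}{r^2}\right)=\mathcal O(N^{2.484}+KN^{1.859}).$$

By Theorem 2, the $K$ iterations make $\mathcal O(K)$ expected calls to Lemmas 6–8. Given the numbering and all earlier results, each call has an output distribution that depends only on its input. The sequence of inputs is therefore independent of the numbering, and the bound $\mathbb E\,m\le2N$ applies to every call of `lift`. These calls take

$$\mathcal O(KNr^{\omega-1}\log N)=\mathcal O(KN^{1.859})$$

expected time. The initial masses cost $\mathcal O(N^\omega)$, and all other work costs $\mathcal O(N\log N)$ expected time per iteration. For spanning trees, root the history tree at $G$. $\square$

## 6 Conclusion

We gave an exact algorithm for sampling $K$ dependency trees without replacement in $\mathcal O(N^{2.49}+KN^{1.86})$ expected time, for all non-negative weights. It rests on reversing elimination and on the fact that a dominant tree can be excluded with constant overhead. With ordinary matrix multiplication, the same ideas give $\mathcal O(N^3+KN^2)$.

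Our SWOR bounds hold in expectation, whereas the earlier cubic bounds hold in the worst case. Our algorithms also use more memory, since they store matrices for cells or bases. The analysis assumes exact arithmetic, and we have not studied numerical stability or practical speed. Independent samples cost only $\mathcal O(N\log N)$ each after preprocessing, and we leave open whether sampling without replacement can match this.
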